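# Guided Backpropagation Returns the Input Image in Trained Deep Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided backpropagation (GBP) draws sharp pictures that hardly depend on the class being explained. Nie, Zhang and Patel attributed this to image recovery, which they derived for a random CNN with one very wide hidden layer. We prove image recovery for deep convolutional residual networks after training, at any width. With $L$ blocks and branch scale $\tau$, normalized GBP converges to the input as $\tau\to0$ and $\tau L\to\infty$. The convergence is simultaneous over nondegenerate images, classes, classifier heads and weight updates of vanishing relative size. It covers gradient flow and Bayesian training at the usual scale $\tau=L^{-1/2}$, and the condition $\tau L\to\infty$ is necessary. When the filters have learned channel covariances, GBP returns the recolored image times a class-independent mask. This mask is a nonlinear Perron eigenvector, and it decays exponentially away from the patches that best match the filters.

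## 1. Introduction

A common way to explain an image classifier is to send a signal backward from a class score and display what reaches the pixels. Saliency map (Simonyan et al., 2013) uses the true gradient. DeconvNet (Zeiler & Fergus, 2014) and GBP (Springenberg et al., 2014) discard negative backward values at each ReLU and give much cleaner pictures. Those pictures barely change with the class (Mahendran & Vedaldi, 2016), and GBP even survives randomization of the upper layers (Adebayo et al., 2018).

Nie et al. (2018) proposed that GBP reconstructs its input instead of explaining the decision. They derived this for a Gaussian three-layer CNN with many filters and image patches of equal norm. Their treatment of depth approximates the backward signal by independent noise, and their treatment of trained weights is heuristic. They left open how trained networks filter out patches from layer to layer, and they studied residual networks only experimentally.

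To our knowledge, later theory has not closed this gap. Sixt et al. (2020) proved convergence to rank one for attribution rules that multiply nonnegative matrices, which excludes the nonlinear rule of GBP. Zheng et al. (2025) extended recovery to other rules and to isotropic weights, again for one hidden layer.

The deep trained case has several difficulties. The backward signal depends on the same weights as the ReLU gates, training correlates these weights in an unknown way, and the gates are discontinuous. Moreover, an error made in one layer can be amplified by all the others.

We resolve these difficulties for residual networks with scaled branches. The intuition is a comparison of sizes. To change the features by order one, training needs a systematic effect of order $1/L$ per block. Backward rectification has a systematic effect of order $\tau$ per block, directed toward the current features. For $\tau\gg1/L$, rectification dominates what training has put into the blocks.

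The view of depth as a source of averaging comes from stochastic approximation (Benaïm, 1999). Chizat (2025) developed it for the ordinary forward and backward passes of ResNets. We need an averaging estimate that is uniform over the trained weights, followed by a stability analysis over unbounded effective depth.

**Our contributions.** We prove that GBP recovers the image itself, with constants independent of width and depth (Theorem 1). The result applies after gradient flow or Bayesian training on arbitrary data (Corollary 1). For learned filter covariances, we prove partial image recovery with constants that are also independent of image size (Theorem 2). For channel covariances, we determine which patches survive (Theorem 3), which answers the filtering question of Nie et al. in this model.

## 2. Backpropagation-based Visualizations in Residual Networks

### 2.1. Formal Definitions

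Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\sigma(t)=\max(t,0)$. An image $x=(x_q)$ has $J$ pixels $x_q\in\mathbb R^n$, with $nJ\ge2$. There are $J$ patches $P_j$. Each is an ordered list of $k$ distinct pixels, and each pixel lies in exactly $k$ patches. Convolution with stride one and circular padding has this form, and $J=k=1$ is the fully connected case.

Let $p=kn$, and let $D_jx\in\mathbb R^p$ be the $j$-th patch of $x$. A family of vectors $y_j\in\mathbb R^p$ is stitched into an image by
$$\mathcal S(y_j)=\frac1k\sum_jD_j^Ty_j .$$

The network has $L$ blocks with identity shortcuts (He et al., 2016). Block $\ell$ has two convolutions $W_\ell,V_\ell\in\mathbb R^{N\times p}$:
$$h_0=x,\qquad h_\ell=h_{\ell-1}+\frac{2\pi\tau}{N}\,\mathcal S\big(V_\ell^T\sigma(W_\ell D_jh_{\ell-1})\big).\tag{1}$$
For standard Gaussian weights and $N=n$, the branch has size of order $\tau|h_{\ell-1}|$.

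The layers above block $L$, called the head, send down a *seed* $r_L$ for the chosen class. For $\chi\in[0,1]$ put $\varphi(t)=t+\chi\sigma(-t)$. The visualization is $s=r_0$, where
$$r_{\ell-1}=r_\ell+\frac{2\pi\tau}{N}\,\mathcal S\Big(W_\ell^T\big[\mathbb I(W_\ell D_jh_{\ell-1}>0)\odot\varphi(V_\ell D_jr_\ell)\big]\Big).\tag{2}$$
Thus $\chi=0$ is saliency map and $\chi=1$ is GBP. Intermediate values damp the negative signals without removing them.

We also use the patch norms
$$|r|_1=\sum_j|D_jr|,\qquad |r|_2=\Big(\sum_j|D_jr|^2\Big)^{1/2}=\sqrt k\,|r|,\qquad |r|_\infty=\max_j|D_jr| .$$

### 2.2. A Basic Observation

Call a seed *positive* if $\langle r_L,h_L\rangle>0$. If the head begins with a ReLU, GBP produces $r_L=\mathbb I(h_L>0)\odot\sigma(r')$ for some $r'$. Every nonzero GBP seed is then positive, whatever the class and the rest of the head.

**Lemma 1.** *For arbitrary weights, $\langle r_{\ell-1},h_{\ell-1}\rangle\ge\langle r_\ell,h_\ell\rangle$.*

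*Proof.* See Appendix A. □

Zheng et al. (2025) use the corresponding inequality for a plain layer. Here it shows that positivity passes down through the network. Our theorems can therefore be applied to any initial segment of blocks, with no assumption on the later ones.

## 3. Theoretical Explanations

We first derive an evolution equation for the backward signal and prove exact recovery. We then turn to training algorithms and learned filter statistics.

### 3.1. A Deep Residual CNN

Let $W_\ell^0,V_\ell^0$ have independent standard Gaussian entries. We consider weights
$$W_\ell=(W_\ell^0+X_\ell)A,\qquad V_\ell=(V_\ell^0+Y_\ell)B,\qquad A,B\in\mathbb R^{p\times p}.\tag{3}$$
The matrices $X_\ell,Y_\ell,A,B$ may depend on the Gaussian weights in any way. Ordinary training corresponds to $A=B=I$. General $A,B$ describe learned covariances, in the spirit of Guth et al. (2024). In their experiments, training changed the covariances while nearly preserving the white initialization.

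We measure the updates by
$$u_\ell=\frac{\|X_\ell\|+\|Y_\ell\|}{\sqrt N},\qquad \Delta^2=\max_I\ \tau\sum_{\ell\in I}u_\ell^2 ,$$
where $I$ ranges over sets of at most $1/\tau$ consecutive blocks. So $\Delta$ is a root-mean-square relative change in operator norm.

Fix $\kappa\ge1$. Unless stated otherwise, we assume:

- $p\le\kappa N$ and $\chi\ge1/\kappa$;
- the singular values of $A$ and $B$ lie in $[1/\kappa,\kappa]$;
- $x\ne0$ and $\min_j|D_jx|\ge|x|_\infty/\kappa$.

Positive constants $C,c,C_0,c_0$ depend only on $k$ and $\kappa$, and $C,c$ may change between occurrences. Let $0<\tau\le1/2$ and choose an accuracy parameter
$$C_0\big(\tau\log(1/\tau)\big)^{1/3}\le\varepsilon\le c_0 .\tag{4}$$
Appendix B constructs an event $\mathcal E_\varepsilon$, depending only on the Gaussian weights, with
$$\mathbb P(\mathcal E_\varepsilon)\ge1-\exp(-cN\varepsilon^3/\tau).\tag{5}$$
An instance, consisting of weights, image and seed, is *$\varepsilon$-admissible* if $\mathcal E_\varepsilon$ occurs, $\Delta^2\le c_0\varepsilon^3$, and the seed is positive. One event thus serves all images, classes, heads and updates.

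Group the blocks into windows of $M=\lfloor\varepsilon/\tau\rfloor$ blocks. Put $\delta=\tau M\in[\varepsilon/2,\varepsilon]$ and $r^{(i)}=r_{iM}$. Let $b_i=\tau\sum u_\ell^2$, summed over the $i$-th window, and define
$$F_x(r)=\chi\,\mathcal S\left(\frac{|BD_jr|}{|AD_jx|}\,A^TAD_jx\right).$$

**Lemma 2.** *For every $\varepsilon$-admissible instance and $1\le i\le\min(L/M,c/\varepsilon^2)$, we have $|h_{iM}-x|_\infty\le Ci\varepsilon^2|x|_\infty$ and*
$$r^{(i-1)}=r^{(i)}+\delta F_x(r^{(i)})+E_i,\qquad |E_i|_*\le C\omega_i|r^{(i)}|_* .\tag{6}$$
*Here $\omega_i=\varepsilon^2+i\varepsilon^3+b_i/\varepsilon^2$, and $|\cdot|_*$ is any of the three patch norms.*

*Proof.* See Appendix B. □

#### 3.1.1. Guided Backpropagation

For $A=B=I$, the field $F_x$ replaces each patch of $r$ by the corresponding patch of $x$, rescaled to length $\chi|D_jr|$. Overlaps then force the patch scales to agree. Their strength is measured by
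$$\gamma(x)=\min_{\rho\perp x,\ |\rho|=1}\ \frac1k\sum_j\operatorname{dist}(D_j\rho,\ \mathbb R D_jx)^2\ \in[0,1].$$
Similar quadratic forms appear in manifold learning (Zhang & Zha, 2004).

We have $\gamma>0$ exactly when the patches are connected through shared nonzero pixels. In the fully connected case, $\gamma=1$. For a square periodic image with $3\times3$ patches and pixel norms within a factor $\kappa$ of each other, $\gamma\ge c/J$ (Appendix C).

**Theorem 1 (image recovery).** *Let $A=B=I$. Every $\varepsilon$-admissible instance with $\gamma=\gamma(x)>0$ satisfies*
$$\left|\frac{s}{|s|}-\frac{x}{|x|}\right|\le C\left(\frac{\varepsilon\log(2J)}{\gamma^2}+\sqrt J\,e^{-c\gamma\tau L}\right).\tag{7}$$

*Proof.* See Appendix C. □

No width limit is taken. For fixed $p$, one filter per block suffices. The patches also need not have equal norms: a single wide layer returns each patch divided by its norm, whereas the deep network restores the contrast between patches.

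Any two admissible instances with the same image give the same visualization, up to twice the bound (7). GBP therefore cannot distinguish two classes, two heads, or training on true and random labels. The theorem holds for every fixed $\chi>0$, so softening the backward ReLU does not help.

The input may itself be the output $x=\sigma(U\xi)$ of an arbitrarily trained first layer. The map $y\mapsto\mathbb I(x>0)\odot\sigma(y)$ is 1-Lipschitz and fixes $x$. Hence GBP at $\xi$, multiplied by $|x|/|s|$, differs from $U^T\sigma(U\xi)$ by at most $\|U\||x|$ times the bound (7).

#### 3.1.2. Saliency Map and Small Effective Depth

Both backward rectification and the condition $\tau L\to\infty$ are needed.

**Proposition 1.** *Let $W_\ell=W_\ell^0$ and $V_\ell=V_\ell^0$.*

*(a) If $\chi=0$, $x$ is fixed, and $r_L$ is an independent uniform unit vector, then $\mathbb E|s-r_L|^2\le e^{C\tau^2L}-1$.*

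*(b) With probability at least $1-C\tau^2L$, for all $x$ and $\chi$, the visualizations of any two nonzero seeds satisfy*
$$\left|\frac{s}{|s|}-\frac{s'}{|s'|}\right|\ge c\,e^{-C\tau L}\sin\angle(r_L,r_L').$$

*Proof.* See Appendix D. □

For $1/L\ll\tau\ll L^{-1/2}$, saliency map thus transmits a typical seed almost unchanged, while GBP replaces every positive seed by the image. For $\tau=O(1/L)$, GBP remains sensitive to the seed.

### 3.2. Extensions to Trained Models

#### 3.2.1. Gradient Flow and Bayesian Training

Let $\theta$ collect the block weights. We use the learning rate $N/(\tau^2L)$, which is the scale for nonvanishing feature updates (Chizat, 2025). By gradient flow on a nonnegative loss with initial value $\mathcal L_0$, we mean a trajectory satisfying the usual energy inequality
$$\int_0^t|\dot\theta|^2\le \frac{N}{\tau^2L}\,\mathcal L_0 .$$
The head may be trained jointly with the blocks.

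**Corollary 1.** *Fix $H>0$. In either case below, if $\varepsilon\le c_0$, then with probability at least $1-\tau$ the bound (7) holds for all images as in Theorem 1 and all positive seeds.*

*(a) The weights follow gradient flow from the Gaussian initialization, and*
$$\varepsilon=C\big(\tau\log(1/\tau)+H/(\tau L)\big)^{1/3}.$$
*The conclusion is simultaneous over all times with $t\mathcal L_0\le H$.*

*(b) Let $\mu_0$ be the Gaussian prior and $\mu\propto e^{-\mathcal L}\mu_0$, where $0\le\mathcal L\le H$. The weights are drawn from $\mu$, or are the state at any fixed time of a $\mu$-preserving Markov process started from $\mu_0$. Here*
$$\varepsilon=C\big(\tau\log(1/\tau)+\tau H/N\big)^{1/3}.$$

*Proof.* See Appendix E. □

Take $\tau=L^{-1/2}$ (Yang et al., 2024; Bordelon et al., 2024) and a fixed image. In case (a) the recovery error is $O\big(L^{-1/6}(\log L+H)^{1/3}\big)$. With bounded initial loss, it vanishes for all training times $o(\sqrt L)$. Case (b) allows $o(N\sqrt L)$ examples with bounded loss and arbitrarily long Langevin training, during which the weights may move far from their initial values.

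Small $\Delta$ does not mean frozen features. Each block changes little, in what Chizat (2025) calls the lazy ODE regime, but the changes accumulate. The next proposition makes this explicit.

**Proposition 2.** *Fix $n,N,J,x$ and a bounded measurable $\psi:\mathbb R^p\to\mathbb R^p$. Let $\tau L\to\infty$ and $\tau^2L\to0$. There are weights with $A=B=I$ and $\Delta\to0$ for which $h_L$ converges in probability to the time-one solution, started at $x$, of*
$$\dot h=\Psi(h):=\mathcal S\big(\mathbb E_{w\sim\mathcal N(0,I)}[\psi(w)\sigma(w^TD_jh)]\big).$$

*Proof.* See Appendix E. □

These networks compute different nonlinear feature maps, and they all have the same limiting GBP visualization.

#### 3.2.2. Filters with Learned Covariances

We now allow general $A,B$, which change every filter by order one.

**Theorem 2 (partial image recovery).** *For every $\varepsilon$-admissible instance there are numbers $a_j\ge0$ such that*
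$$\big|s-\mathcal S(a_jA^TAD_jx)\big|_1\le C\big(\varepsilon+e^{-c\tau L}\big)|s|_1 .$$

*Proof.* See Appendix F. □

This bound involves neither the image size nor $\gamma$. The visualization is a nonnegative combination of the input patches, each multiplied by the filter covariance $A^TA$. Up to the stated error, the class can affect only one brightness per patch.

#### 3.2.3. How Patches Are Filtered Out

Suppose the covariances act on channels, so that $A=I_k\otimes A_0$ and $B=I_k\otimes B_0$. Define the recolored image $z$, its pixel energies, and the *gain* of a patch by
$$z_q=A_0^TA_0x_q,\qquad \nu_q=|B_0z_q|^2,\qquad g_j=\frac{|BD_jz|}{|AD_jx|}.$$
For $B_0=I$ or $B_0=A_0$, the gain is large when the patch lies along the leading eigenvectors of the filter covariance.

Write $\nu(O)=\sum_{q\in O}\nu_q$ and $(m\odot z)_q=m_qz_q$. Then $F_x(m\odot z)=\chi G(m)\odot z$, where
$$G(m)_q=\frac1k\sum_{j:\,q\in P_j}g_j\Big(\sum_{q'\in P_j}\frac{\nu_{q'}}{\nu(P_j)}\,m_{q'}^2\Big)^{1/2}.$$
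By (6), each window of blocks averages the mask locally and reinforces each patch according to its gain. Call two pixels adjacent if they share a patch, and measure distances in this graph.

**Theorem 3 (the filtering mask).** *Fix $\chi,A_0,B_0$ and an image with no zero pixel. Suppose the pixel graph is connected.*

*(a) Up to scale, $G$ has a unique nonzero nonnegative eigenvector $m^*$. It is positive, and $G(m^*)=\lambda m^*$ with $\lambda>0$.*

*(b) Along every sequence of $\varepsilon$-admissible instances with $\varepsilon\to0$ and $\tau L\to\infty$,*
$$\frac{s}{|s|}\longrightarrow\frac{m^*\odot z}{|m^*\odot z|}.$$

*(c) For $0<g<\lambda$, let $U_g$ be the union of the patches with gain above $g$. For every pixel $q$ and every nonempty pixel set $O$,*
$$\frac{m_q^*}{\max m^*}\le\Big(\frac g\lambda\Big)^{\operatorname{dist}(q,U_g)},\qquad \lambda\ge\frac{\sum_{j:\,P_j\subseteq O}g_j\,\nu(P_j)}{k\,\nu(O)}.$$

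*Proof.* See Appendix G. □

Suppose a large region has gains at least $g'$ and little of its energy lies on its boundary. The second inequality makes $\lambda$ at least nearly $g'$. By the first, any region with gains bounded below this level fades exponentially toward its interior. This happens even if the head reads only the fading region.

Nie et al. suggested that patches disappear because they fall in a dead zone of the filters. Theorem 3 shows that a disadvantage in gain, compounded over the layers, is already enough.

## 4. Conclusions

In deep residual CNNs with scaled branches, GBP returns the input even after the network has learned new features. Learned channel covariances add a mask that can isolate an object, but this mask does not depend on the class. A sharp and well-localized GBP picture is therefore not evidence of what the classifier used.

The analyzed blocks have no biases, normalization, pooling or strides, and their weights must have the form (3) with small $\Delta$. We do not treat DeconvNet. The rates are not claimed to be optimal or informative at the depth of ResNet-50. A natural next question is what GBP shows at the boundary $\tau\asymp1/L$, where training and rectification have comparable effects.

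## References

Adebayo, J., Gilmer, J., Muelly, M., Goodfellow, I., Hardt, M., and Kim, B. Sanity checks for saliency maps. *NeurIPS*, 2018.

Benaïm, M. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

Bordelon, B., Noci, L., Li, M. B., Hanin, B., and Pehlevan, C. Depthwise hyperparameter transfer in residual networks: Dynamics and scaling limit. *ICLR*, 2024.

Chizat, L. The hidden width of deep ResNets: Tight error bounds and phase diagram. arXiv:2509.10167, 2025.

Guth, F., Ménard, B., Rochette, G., and Mallat, S. A rainbow in deep network black boxes. *JMLR*, 25, 2024.

He, K., Zhang, X., Ren, S., and Sun, J. Identity mappings in deep residual networks. *ECCV*, 2016.

Lemmens, B. and Nussbaum, R. *Nonlinear Perron–Frobenius Theory*. Cambridge University Press, 2012.

Mahendran, A. and Vedaldi, A. Salient deconvolutional networks. *ECCV*, 2016.

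Nie, W., Zhang, Y., and Patel, A. B. A theoretical explanation for perplexing behaviors of backpropagation-based visualizations. *ICML*, 2018.

Simonyan, K., Vedaldi, A., and Zisserman, A. Deep inside convolutional networks. arXiv:1312.6034, 2013.

Sixt, L., Granz, M., and Landgraf, T. When explanations lie: Why many modified BP attributions fail. *ICML*, 2020.

Springenberg, J. T., Dosovitskiy, A., Brox, T., and Riedmiller, M. Striving for simplicity: The all convolutional net. arXiv:1412.6806, 2014.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Yang, G., Yu, D., Zhu, C., and Hayou, S. Tensor programs VI: Feature learning in infinite-depth neural networks. *ICLR*, 2024.

Zeiler, M. D. and Fergus, R. Visualizing and understanding convolutional networks. *ECCV*, 2014.

Zhang, Z. and Zha, H. Principal manifolds and nonlinear dimensionality reduction via tangent space alignment. *SIAM J. Sci. Comput.*, 26, 2004.

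Zheng, G., Sang, J., and Xu, C. Unifying perplexing behaviors in modified BP attributions through alignment perspective. arXiv:2503.11160, 2025.

# Appendix

Positive rescaling of $x$ changes no gate, so we normalize $|x|_\infty=1$. Each pixel lies in $k$ patches, and each patch meets at most $k^2$ patches. Hence, for $*\in\{1,2,\infty\}$,
$$|\mathcal S(y_j)|^2\le\frac1k\sum_j|y_j|^2,\qquad |\mathcal S(y_j)|_*\le k\,\big\|(|y_j|)_j\big\|_{\ell^*},\qquad |\langle r,y\rangle|\le|r|_1|y|_\infty .\tag{8}$$
The functions $\sigma$ and $\varphi$ are 1-Lipschitz and positively homogeneous.

## A. Proof of Lemma 1

Pair (2) with $h_{\ell-1}$, pair (1) with $r_\ell$, and subtract. Since $t\,\mathbb I(t>0)=\sigma(t)$ and $\varphi(t)-t=\chi\sigma(-t)$,
$$\langle r_{\ell-1},h_{\ell-1}\rangle-\langle r_\ell,h_\ell\rangle=\frac{2\pi\tau\chi}{kN}\sum_j\big\langle\sigma(W_\ell D_jh_{\ell-1}),\,\sigma(-V_\ell D_jr_\ell)\big\rangle\ge0 .\qquad\square$$

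## B. Proof of Lemma 2

Of the upper bounds involving $c_0$, this appendix uses only $\varepsilon\le1/2$ and $\Delta^2\le\varepsilon^3$. Its constants are therefore unaffected when we later decrease $c_0$.

### B.1. The event

Put $N_*=NM$. For a window $I$, stack its Gaussian matrices into $\mathbf W,\mathbf V\in\mathbb R^{N_*\times p}$, with rows $w_t,v_t$. Let $\mathcal E_\varepsilon$ be the event that every complete window of index at most $\varepsilon^{-2}$ has the following properties.

**(E1)** $\sum_{\ell\in I}(\|W_\ell^0\|^2+\|V_\ell^0\|^2)\le CN_*$.

**(E2)** For every initial segment $I'$ of $I$ and every unit vector $a$,
$$\Big|\sum_{\ell\in I'}(V_\ell^0)^T\sigma(W_\ell^0a)\Big|\le C\varepsilon N_* .$$

**(E3)** For all unit vectors $a,b$ and all $e\in\mathbb R^{N_*}$,
$$\Big|\mathbf W^T\big[\mathbb I(\mathbf Wa+e>0)\odot\varphi(\mathbf Vb)\big]-\frac{\chi N_*}{2\pi}a\Big|\le C\Big(\varepsilon N_*+\frac{|e|^2}{\varepsilon^2}\Big).$$

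To prove (5), we use four standard facts (Vershynin, 2018):

- A standard Gaussian $N\times p$ matrix has mean squared operator norm at most $C(N+p)$.
- A 1-Lipschitz function of standard Gaussians exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- A sum of at most $N_*$ independent variables of bounded subexponential norm deviates from its mean by $\varepsilon N_*$ with probability at most $2e^{-c\varepsilon^2N_*}$.
- The unit sphere of $\mathbb R^p$ has an $\varepsilon^2$-net $\mathcal N$ of size at most $(3/\varepsilon^2)^p$, and $|y|\le2\max_{d\in\mathcal N}\langle y,d\rangle$.

The square root of the sum in (E1) is 1-Lipschitz and has mean at most $C\sqrt{N_*}$. So (E1) fails with probability at most $e^{-N_*/2}$. It implies $\|\mathbf W\|^2+\|\mathbf V\|^2\le CN_*$.

For $a,b,d\in\mathcal N$, consider the variables
$$(v_t^Td)\,\sigma(w_t^Ta),\qquad (w_t^Td)\,\mathbb I(w_t^Ta>0)\,\varphi(v_t^Tb),\qquad Z_t=\sigma\big(|w_t^Td||v_t^Tb|-\varepsilon^{-2}(w_t^Ta)^2\big).$$
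All have bounded subexponential norm. The first has mean zero. The second has mean $\chi\langle a,d\rangle/(2\pi)$, because
$$\mathbb E[w\,\mathbb I(w^Ta>0)]=\frac a{\sqrt{2\pi}},\qquad \mathbb E\varphi(v^Tb)=\frac\chi{\sqrt{2\pi}} .$$
This is the expectation computed by Nie et al. (2018).

To bound $\mathbb EZ_t$, put $\xi=w_t^Ta$ and $\zeta=v_t^Tb$. We can write $|w_t^Td|\le|\xi|+|\xi'|$ with $\xi,\xi',\zeta$ independent standard Gaussians. Since $|\xi\zeta|\le\xi^2/(2\varepsilon^2)+\varepsilon^2\zeta^2/2$,
$$Z_t\le\tfrac12\varepsilon^2\zeta^2+|\xi'\zeta|\,\mathbb I\big(|\xi|\le\varepsilon\sqrt{2|\xi'\zeta|}\big).$$
Integrating over $\xi$ first gives $\mathbb EZ_t\le C\varepsilon$.

Take a union bound over windows, initial segments and net points. The logarithm of their number is at most $CN\log(1/\tau)$, while $\varepsilon^2N_*\ge N\varepsilon^3/(2\tau)$. For $C_0$ large, the following therefore holds with the probability in (5): (E1) is satisfied, and all three sums are within $\varepsilon N_*$ of their means.

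Rounding $a$ to the net changes the sum in (E2) by at most $C\varepsilon^2N_*$. This proves (E2).

For (E3), first let $a,b,d\in\mathcal N$. If adding $e_t$ changes gate $t$, then $|w_t^Ta|\le|e_t|$, and hence
$$|(w_t^Td)\,\varphi(v_t^Tb)|\le Z_t+e_t^2/\varepsilon^2 .$$
The changed gates thus contribute at most $C\varepsilon N_*+|e|^2/\varepsilon^2$ in direction $d$. This gives (E3) for net points $a,b$ and every $e$.

For general $a$, choose a nearest net point $a'$ and replace $e$ by $e+\mathbf W(a-a')$. The squared norm of this vector is at most $2|e|^2+C\varepsilon^4N_*$. Rounding $b$, and rounding $a$ in the mean term, costs another $C\varepsilon^2N_*$. This proves (E3) and (5).

### B.2. The forward pass

The rest of the argument is deterministic. Put $\beta_\ell=1+u_\ell+(\|W_\ell^0\|+\|V_\ell^0\|)/\sqrt N$. In any window under consideration, (E1), the bound $b_i\le\varepsilon^3$ and Cauchy–Schwarz give
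$$\tau\sum\beta_\ell^2\le C\varepsilon,\qquad \tau\sum\beta_\ell u_\ell\le C\varepsilon^2 .\tag{9}$$

Consider window $i$, and write $h=h_{(i-1)M}$ and $r=r_{iM}$. By (8), block $\ell$ changes either signal by at most $C\tau\beta_\ell^2$ times its patch norm. Throughout the window, therefore,
$$|h_\ell-h|_\infty\le C\varepsilon|h|_\infty,\qquad |r_\ell-r|_*\le C\varepsilon|r|_* .\tag{10}$$

In any partial sum of forward increments, replace $h_{\ell-1}$ by $h$ and delete $X_\ell,Y_\ell$. By (9) and (10), the total change is at most
$$C\tau\sum(\varepsilon\beta_\ell^2+\beta_\ell u_\ell)\,|h|_\infty\le C\varepsilon^2|h|_\infty .$$
By (E2), applied to each patch, the remaining sum has norm at most $C(\tau/N)\varepsilon N_*|h|_\infty\le C\varepsilon^2|h|_\infty$. We obtain the improved estimate
$$|h_\ell-h|_\infty\le C\varepsilon^2|h|_\infty .\tag{11}$$
Iterating gives $|h_{iM}-x|_\infty\le Ci\varepsilon^2$ for $i\le\varepsilon^{-2}$. If $i\le c/\varepsilon^2$ with $c$ small, all patch norms of $h$ lie in $[1/(2\kappa),2]$.

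### B.3. The backward pass

Keep the true gates in (2). Outside the gates, replace $r_\ell$ by $r$ and delete $X_\ell,Y_\ell$. By (9) and (10), the sum over the window changes by at most $C\varepsilon^2|r|_*$.

Fix a patch $j$ and put $a=AD_jh/|AD_jh|$. Its gates in block $\ell$ are $\mathbb I(W_\ell^0a+e_\ell>0)$, where
$$e_\ell=X_\ell a+(W_\ell^0+X_\ell)\frac{AD_j(h_{\ell-1}-h)}{|AD_jh|}.$$
By (11), $|e_\ell|\le\sqrt N(u_\ell+C\beta_\ell\varepsilon^2)$. Hence
$$\frac{\tau}{N\varepsilon^2}\sum_\ell|e_\ell|^2\le C\Big(\frac{b_i}{\varepsilon^2}+\varepsilon^3\Big).$$

Apply (E3) with $b=BD_jr/|BD_jr|$; a patch with $D_jr=0$ contributes nothing. The contribution of patch $j$ is $\delta\chi|BD_jr|A^Ta$, up to an error of norm at most $C(\varepsilon^2+b_i/\varepsilon^2)|D_jr|$.

Finally, $a$ is within $Ci\varepsilon^2$ of $AD_jx/|AD_jx|$. This replacement costs at most $Ci\varepsilon^3|D_jr|$. Stitching the patches with (8) proves (6). □

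## C. Proof of Theorem 1

### C.1. Growth of the backward signal

This subsection allows general $A,B$ and is also used for Theorems 2 and 3.

Covering the first $i$ windows by runs of at most $1/\tau$ blocks gives $\sum_{i'\le i}b_{i'}\le C\varepsilon^3(1+i\delta)$. Consequently, for $t\ge0$ and $0<\vartheta\le1$,
$$\sum_{i\delta\le t}\omega_i\le C\varepsilon(1+t)^2,\qquad \sum_i\omega_ie^{-\vartheta i\delta}\le\frac{C\varepsilon}{\vartheta^2}.\tag{12}$$
The second bound follows by integrating the first against $\vartheta e^{-\vartheta t}dt$.

**Lemma 3.** *Suppose $\tau L\ge4$. There is an index $i_1$ in the range of Lemma 2, with $i_1\delta\ge\min(\tau L,c/\varepsilon)-2$, such that for $0\le i\le i_1$,*
$$0<|r^{(i)}|_1\le C\langle r^{(i)},x\rangle,\qquad |r^{(i)}|_1\le Ce^{-ci\delta}|s|_1 .\tag{13}$$
*Also $\omega_i\le C\delta$ for $1\le i\le i_1$.*

*Proof.* Take a small constant $\eta>0$, and then take $c_0\le\eta/8$. Set
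$$i_0=\lfloor\min(L/M,\eta/\varepsilon^2)\rfloor,\qquad i_1=i_0-\lceil1/\delta\rceil .$$
Then $i_1\delta\ge\min(\tau L,\eta/(2\varepsilon))-2>0$, and $\omega_i\le6\eta\delta$ for $i\le i_0$.

Write $\alpha_i=\langle r^{(i)},x\rangle$. For every $r$,
$$\langle F_x(r),x\rangle=\frac\chi k\sum_j|AD_jx||BD_jr|\ge c|r|_1,\qquad |F_x(r)|_1\le C|r|_1 .$$
For $\eta$ small, (6) therefore gives, with constants independent of $\eta$,
$$\alpha_{i-1}-\alpha_i\ge c\delta|r^{(i)}|_1,\qquad |r^{(i-1)}-r^{(i)}|_1\le C\delta|r^{(i)}|_1 .\tag{14}$$

Lemma 1 gives $\langle r^{(i_0)},h_{i_0M}\rangle>0$, and Lemma 2 gives $|h_{i_0M}-x|_\infty\le C\eta$. Thus $r^{(i_0)}\ne0$ and $\alpha_{i_0}\ge-C\eta|r^{(i_0)}|_1$.

By (14), the norms $|r^{(i)}|_1$ for $i_1\le i\le i_0$ are within a constant factor of each other. Summing the first inequality of (14) over these steps yields, for $\eta$ small,
$$\alpha_{i_1}\ge(c-C\eta)|r^{(i_0)}|_1\ge c|r^{(i_1)}|_1>0 .$$
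For $i\le i_1$, the two inequalities in (14) together give
$$|r^{(i)}|_1\le|r^{(i_1)}|_1+C(\alpha_i-\alpha_{i_1})\le C\alpha_i .$$
Since $\alpha_i\le|r^{(i)}|_1$, they also give $\alpha_{i-1}\ge(1+c\delta)\alpha_i$. Hence $\alpha_i\le e^{-ci\delta}\alpha_0\le e^{-ci\delta}|s|_1$. □

### C.2. Contraction of the angle

Now let $A=B=I$. The left side of (7) is at most 2, so we may assume $\tau L\ge4$.

Put $\hat x=x/|x|$, and write $r=\alpha\hat x+\rho$ with $\alpha>0$ and $\rho\perp x$. Cauchy–Schwarz on each patch gives
$$\langle F_x(r),\hat x\rangle=\frac\chi k\sum_j|D_jr||D_j\hat x|\ge\chi\alpha .\tag{15}$$
Let $\phi_j$ be the angle between $D_jr$ and $D_jx$. We have $\cos\phi_j\le1-\frac12\sin^2\phi_j$ and $|D_jr|\sin\phi_j=\operatorname{dist}(D_j\rho,\mathbb RD_jx)$. Therefore
$$\langle F_x(r),r\rangle=\frac\chi k\sum_j|D_jr|^2\cos\phi_j\le\chi\Big(|r|^2-\frac\gamma2|\rho|^2\Big).$$
Subtracting $\alpha$ times (15) gives $\langle F_x(r),\rho\rangle\le\chi(1-\gamma/2)|\rho|^2$.

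By (8), $F_x$ is $\chi$-Lipschitz in the Euclidean norm, and $F_x(\alpha\hat x)=\chi\alpha\hat x$. So the component $F_x(r)_\perp$ orthogonal to $x$ has norm at most $\chi|\rho|$. It follows that
$$|\rho+\delta F_x(r)_\perp|\le\sqrt{(1+\chi\delta)^2-\chi\gamma\delta}\;|\rho|\le(1+\chi\delta)(1-\chi\gamma\delta/8)|\rho| .\tag{16}$$

Apply this to $r=r^{(i)}$ with $1\le i\le i_1$, and let $t_i=|\rho|/\alpha$. By (6), (8) and (13),
$$|\langle E_i,\hat x\rangle|\le C\omega_i\alpha,\qquad |E_i|\le C\omega_i(\alpha+|\rho|).$$
Together with (15) and (16), these give
$$t_{i-1}\le\exp(-\chi\gamma\delta/8+C\omega_i)\,t_i+C\omega_i .\tag{17}$$

Let $i_2=\min\big(i_1,\lfloor\eta'\gamma/(\varepsilon\delta)\rfloor\big)$ for a small constant $\eta'$. For $i\le i_2$, (12) gives
$$C\sum_{i'\le i}\omega_{i'}\le1+\chi\gamma i\delta/16 .$$
Also $t_{i_2}\le C\sqrt J$, by (13) and the bounds $|r|\le|r|_1$ and $|x|\le\sqrt J$. Iterating (17) from $i_2$ and using (12) with $\vartheta=\chi\gamma/16$, we obtain
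$$t_0\le C\Big(\frac\varepsilon{\gamma^2}+\sqrt J\,e^{-c\gamma\tau L}+\sqrt J\,e^{-c\gamma^2/\varepsilon}\Big).$$

If $\varepsilon\log(2J)\le c\gamma^2$, the last term is at most $e^{-c\gamma^2/(2\varepsilon)}\le C\varepsilon/\gamma^2$. Otherwise (7) is trivial. Since $|s/|s|-\hat x|\le t_0$, the theorem follows. □

### C.3. The gap on a square image

Decompose $\rho_q=m_qx_q+\rho_q'$ with $\rho'_q\perp x_q$. The quadratic form defining $\gamma$ equals
$$|\rho'|^2+\frac1k\sum_j\min_{a\in\mathbb R}\sum_{q\in P_j}|x_q|^2(m_q-a)^2 .$$
All $|x_q|$ lie in $[c,1]$. Hence the second term is at least $c\sum(m_q-m_{q'})^2$, summed over grid neighbors. The square torus has spectral gap at least $c/J$, so this is at least $(c/J)\min_a\sum_q|x_q|^2(m_q-a)^2$. For $\rho\perp x$ the minimum is attained at $a=0$. Thus $\gamma\ge c/J$.

## D. Proof of Proposition 1

Put $\Gamma_\ell=2\pi\tau\|W_\ell^0\|\|V_\ell^0\|/N$. These variables are independent, and $\mathbb E\Gamma_\ell^2\le C\tau^2$. By (8), each backward step is the identity plus a $\Gamma_\ell$-Lipschitz map.

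(a) We have $s=\mathcal J_L^Tr_L$, where $\mathcal J_\ell=(I+T_\ell)\mathcal J_{\ell-1}$ is the forward Jacobian and $\|T_\ell\|\le\Gamma_\ell$. The matrix $T_\ell$ is linear in $V_\ell^0$, so it has mean zero given the earlier blocks. For a fixed unit vector $y$, the sequence $\mathcal J_\ell y$ is therefore a martingale, and
$$\mathbb E|\mathcal J_Ly-y|^2\le(1+C\tau^2)^L-1 .$$
Sum over an orthonormal basis and use $\mathbb E|s-r_L|^2=\mathbb E\|\mathcal J_L-I\|_F^2/(nJ)$.

(b) By the Markov and Chebyshev inequalities, with probability at least $1-C\tau^2L$ we have $\max_\ell\Gamma_\ell\le1/2$ and $\Gamma:=\sum_\ell\Gamma_\ell\le1+C\tau L$. The map from seeds to visualizations then multiplies distances by a factor in $[e^{-2\Gamma},e^{\Gamma}]$. It is positively homogeneous, so
$$\Big|\frac s{|s|}-\frac{s'}{|s'|}\Big|\ge e^{-2\Gamma}\Big|\frac{r_L}{|s|}-\frac{r_L'}{|s'|}\Big|\ge e^{-3\Gamma}\sin\angle(r_L,r_L').\qquad\square$$

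## E. Proofs of Corollary 1 and Proposition 2

**Corollary 1(a).** The energy inequality and Cauchy–Schwarz give $|\theta_t-\theta_0|^2\le tN\mathcal L_0/(\tau^2L)$. Hence
$$\Delta^2\le\frac{2\tau}{N}|\theta_t-\theta_0|^2\le\frac{2H}{\tau L}\le c_0\varepsilon^3 ,$$
provided the constant in $\varepsilon$ is large. Such a constant also makes the failure probability in (5) at most $\tau$. Apply Theorem 1.

**Corollary 1(b).** Let $Z=\int e^{-\mathcal L}d\mu_0$. As measures,
$$\mu_0\le Ze^H\mu\le e^H\mu_0 .$$
A $\mu$-preserving Markov kernel preserves the upper bound $Ze^H\mu$. Also $\mu\le e^H\mu_0$. In both cases, the law of the trained weights is at most $e^H\mu_0$.

Use the trained weights themselves as $W_\ell^0,V_\ell^0$, with $\Delta=0$. They violate (E1)–(E3) with probability at most $\exp(H-cN\varepsilon^3/\tau)\le\tau$. Given (E1)–(E3), the proof of Theorem 1 is deterministic, so it applies. □

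**Proposition 2.** Take $X_\ell=0$. For each row $w$ of $W_\ell^0$, let the corresponding row of $Y_\ell$ be $\psi(w)/(2\pi\tau L)$. Then $\Delta\le\sup|\psi|/(2\pi\tau L)\to0$, and
$$h_\ell=h_{\ell-1}+L^{-1}\Psi(h_{\ell-1})+\Xi_\ell .$$
Here $\Psi$ is Lipschitz with $\Psi(0)=0$. The $\Xi_\ell$ are martingale differences with conditional second moments at most $C_\psi(\tau^2+L^{-2})|h_{\ell-1}|^2$.

It follows that $\mathbb E|h_\ell|^2$ is bounded uniformly in $\ell$ and $L$. Doob's inequality gives
$$\mathbb E\max_\ell\Big|\sum_{\ell'\le\ell}\Xi_{\ell'}\Big|^2=O(\tau^2L+1/L)\to0 .$$
By the discrete Grönwall inequality, the distance from $h_L$ to the Euler approximation of $\dot h=\Psi(h)$ tends to zero in probability. That approximation converges to the solution. □

## F. Proof of Theorem 2

If $\tau L<4$, take all $a_j=0$. Otherwise, sum (6) up to the index $i_1$ of Lemma 3:
$$s=\delta\sum_{i=1}^{i_1}F_x(r^{(i)})+r^{(i_1)}+\sum_{i=1}^{i_1}E_i .$$
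The first term is $\mathcal S(a_jA^TAD_jx)$ with
$$a_j=\chi\delta\sum_{i=1}^{i_1}\frac{|BD_jr^{(i)}|}{|AD_jx|}\ge0 .$$
By (12) and (13), the other terms have total $|\cdot|_1$-norm at most
$$C\Big(e^{-ci_1\delta}+\sum_i\omega_ie^{-ci\delta}\Big)|s|_1\le C\big(e^{-c\tau L}+e^{-c/\varepsilon}+\varepsilon\big)|s|_1 .$$
Finally, $e^{-c/\varepsilon}\le C\varepsilon$. □

## G. Proof of Theorem 3

We use a contraction argument of the kind found in nonlinear Perron–Frobenius theory (Lemmens & Nussbaum, 2012), and give it in full.

**(a)** Brouwer's theorem, applied to $m\mapsto G(m)/\sum_qG(m)_q$ on the simplex, gives an eigenvector $m^*$ with $\lambda>0$. If $m_q^*=0$, then $G(m^*)_q=0$, so $m^*$ vanishes at every neighbor of $q$. Connectivity therefore forces $m^*>0$.

We claim that every nonzero nonnegative solution of $\dot m=G(m)$ on $(-\infty,0]$ is proportional to $m^*$. Since $G$ is Lipschitz and $G(0)=0$, such a solution is nonzero at all times. Put $y_q(t)=e^{-\lambda t}m_q(t)/m_q^*$. Then
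$$\dot y=\lambda(\Phi(y)-y),\qquad \Phi(y)_q=\sum_j\Pi_{qj}\Big(\sum_{q'}Q_{jq'}y_{q'}^2\Big)^{1/2}.$$
Here, with $\varrho_j^2=\sum_{q\in P_j}\nu_q(m_q^*)^2/\nu(P_j)$, we set
$$\Pi_{qj}=\frac{g_j\varrho_j}{k\lambda m_q^*},\qquad Q_{jq}=\frac{\nu_q(m_q^*)^2}{\nu(P_j)\varrho_j^2}\qquad\text{for }q\in P_j ,$$
and all other entries are zero. Both matrices are stochastic, so $\Pi Qy\le\Phi(y)\le\max y$ coordinatewise.

It follows that $\max y(t)$ is nonincreasing. Variation of constants also gives
$$y(t+1)\ge e^{\lambda(\Pi Q-I)}y(t).$$
This matrix exponential is stochastic, and by connectivity all its entries are at least some $\beta>0$. Hence
$$\min y(t+1)\ge\min y(t)+\beta\big(\max y(t)-\min y(t)\big).$$
So $1-\min y/\max y$, which lies in $[0,1]$, contracts by a factor $1-\beta$ in each unit of time. Starting arbitrarily far in the past shows that it is zero, which proves the claim.

Any nonzero nonnegative eigenvector $m'$ with eigenvalue $\lambda'$ gives such a solution, namely $e^{\lambda't}m'$. Uniqueness follows.

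**(b)** Rescale each seed so that $|s|_1=1$. Let $R$ be the piecewise linear path with $R(-i\delta)=r^{(i)}$ for $0\le i\le i_1$. Along the sequence, $i_1\delta\to\infty$. By (13) and (14), these paths are uniformly Lipschitz and satisfy $|R(t)|_1\le Ce^{ct}$.

By Arzelà–Ascoli, every subsequence has a further subsequence converging locally uniformly on $(-\infty,0]$. By (12), the errors in (6) sum to $o(1)$ on bounded intervals. The limit thus solves $\dot R=F_x(R)$, has $|R(0)|_1=1$, and tends to zero at $-\infty$. Hence
$$R(t)=\int_{-\infty}^tF_x(R(t'))\,dt' .$$
Every value of $F_x$ is a nonnegative mask times $z$. Therefore $R(t)=m(t)\odot z$ with $m\ge0$ and $\dot m=\chi G(m)$. By the claim, after rescaling time, $R(0)$ is a positive multiple of $m^*\odot z$. All subsequential limits agree, which proves (b).

**(c)** We have $\lambda\le\max_jg_j$, so $U_g$ is nonempty. If $q\notin U_g$, every patch containing $q$ has gain at most $g$. Hence $\lambda m_q^*\le g\max m_{q'}^*$, where $q'$ ranges over the pixels sharing a patch with $q$.

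Let $M_d$ be the largest value of $m^*$ at distance at least $d$ from $U_g$. Then $M_d\le(g/\lambda)M_{d-1}$ for $d\ge1$, which gives the first inequality.

For the second, define the nonnegative matrix
$$K_{qq'}=\frac1k\sum_{j:\,q,q'\in P_j}\frac{g_j\nu_{q'}}{\nu(P_j)} .$$
A mean is at most the corresponding root mean square, so $Km^*\le G(m^*)=\lambda m^*$. Since $m^*>0$, the spectral radius of $K$ is at most $\lambda$. Moreover, $K$ is self-adjoint in $\ell^2(\nu)$. Its Rayleigh quotient at the indicator of $O$ gives
$$\lambda\ge\frac1{k\,\nu(O)}\sum_jg_j\frac{\nu(P_j\cap O)^2}{\nu(P_j)}\ge\frac{\sum_{j:\,P_j\subseteq O}g_j\,\nu(P_j)}{k\,\nu(O)} .\qquad\square$$
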